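\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}

\title{A Short Proof of Sample Recovery for Image Inpainting\\ using RePaint$^+$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Rout, Parulekar, Caramanis and Shakkottai:
for data on a linear subspace, the inpainting algorithm RePaint$^+$, run with the
optimal weights of a two-state diffusion model, converges linearly to the true image.
The proof rests on two identities. One reads the noising step backwards and displays
the optimal weights. The other is the classical error recursion for alternating
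projections. No matrix is inverted or diagonalized, no loss or density is
differentiated, and no series is summed. We obtain the original bound under the
original assumptions. The same identities show that the drift need not be assumed
linear and that half as many resampling rounds suffice.
\end{abstract}

\section{Introduction}

We revisit the question of why a Denoising Diffusion Probabilistic Model
(DDPM)~\cite{SWMG15,HJA20} can fill in missing pixels although it sees no masks during
training. RePaint~\cite{Lug22} uses such a model by alternately denoising an image and
restoring its known pixels. Rout, Parulekar, Caramanis and Shakkottai~\cite{RPCS23}
examined this procedure for Gaussian data on a subspace and introduced a rescaled
version, RePaint$^+$. Their main theorem \cite[Theorem~4]{RPCS23} says that, for a
two-state diffusion, the error of RePaint$^+$ decays geometrically in the number of
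resampling rounds.

Their proof has a training part and a resampling part. The training part solves a least
squares problem for each row of the weight matrix and inverts the covariance of the
noisy image by the Woodbury identity. The resampling part unrolls an affine recursion,
sums a truncated Neumann series, and cancels the resulting inverse against the term
containing the known pixels. The subsequent paper~\cite{Rou23} reuses the training
result to analyze other algorithms.

Two lines of research bear on these parts. The first concerns optimal denoising on a
subspace. Klug and Heckel~\cite{KH22} record that the best linear denoiser is a multiple
of the projection onto the subspace. Leong and Traonmilin~\cite{LT25} obtain this map
from Tweedie's formula and the score of a low-rank Gaussian mixture, and Zhang et
al.~\cite[Lemma~1]{Zha26} express it through an inverse covariance. The second line
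concerns iterated projections. Once the denoiser is known to be a projection,
RePaint$^+$ becomes the iteration of Gerchberg~\cite{Ger74} and Papoulis~\cite{Pap75},
which Youla~\cite{You78} analyzed for general subspaces (see also~\cite{DS89}). Recovery
guarantees for diffusion priors based on approximate projections are developed
in~\cite{LT25}, for more general data and with an unspecified constant.

The shortest proof that we can assemble from these works derives the Gaussian denoiser
and then applies Youla's argument. It still needs the normal equations or the score of
the noisy distribution, followed by a covariance inversion. Our proof removes that
computation. On the data subspace, the noising step preserves the data distribution and
is reversible, so the reverse step can be written down directly, with the same
coefficients as the forward step.

\subsection{Contributions}

Our contribution is a proof of the main theorem of~\cite{RPCS23}, from the training loss
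to the number of rounds, that takes two short paragraphs and invokes no outside result.
Let $P$ be the projection onto the data subspace, $D$ the projection onto the missing
pixels, and $\beta$ the noise variance.

First, a clean image $x_0$ and its noisy version $x_1$ satisfy
\[
  x_0=\sqrt{1-\beta}\,Px_1+\sqrt{\beta}\,w
\]
for an explicit vector $w$ uncorrelated with $x_1$. The optimal weights are therefore
$\sqrt{1-\beta}\,P$ (\textbf{Theorem~\ref{thm:gen}}). Next, the true image is a fixed
point of a resampling round, so successive errors satisfy
\[
  e_r=PD\,e_{r-1}.
\]
Taking norms gives linear convergence (\textbf{Theorem~\ref{thm:inp}}). Two refinements
follow from the same identities (\textbf{Corollary~\ref{cor:more}}).

The ingredients are classical, and we claim only their use to shorten this proof. The
first identity expresses the reversibility of the Ornstein--Uhlenbeck kernel. Up to sign,
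$w$ is the projection by $P$ of the velocity variable of Salimans and Ho~\cite{SH22}.
That an uncorrelated residual certifies optimality is the orthogonality principle of
linear estimation~\cite{KSH00}. The second identity is the error recursion of the
alternating projection method~\cite{You78}.

\medskip
\noindent\textbf{Notation:} The symbol $\|\cdot\|$ is the Euclidean norm on vectors and
the spectral norm on matrices, and $\|\cdot\|_F$ is the Frobenius norm. Our $x_0$,
$x_1$, $u$ and $\hat x_r$ are written $\overrightarrow{x_0}$, $\overrightarrow{x_1}$,
$\overleftarrow{x_1}$ and $\overleftarrow{x_0^r}$ in~\cite{RPCS23}.

\section{Background on Two-State Diffusion}

We recall the model and the algorithm of~\cite{RPCS23}.

\subsection{Forward Process}

Fix a variance $\beta\in(0,1)$. The condition $\beta<1$ is implicit in~\cite{RPCS23},
since the algorithm divides by $\sqrt{1-\beta}$. Put $s=\sqrt{1-\beta}$ and
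$\sigma=\sqrt{\beta}$, so that $s^2+\sigma^2=1$. The forward process sends a random
image $x_0\in\R^d$ to
\begin{equation}\label{eq:forward}
  x_1=s\,x_0+\sigma\,n,\qquad n\sim\cN(0,I_d)\text{ independent of }x_0 .
\end{equation}

\subsection{Training and Inference}

DDPM training fits the reverse drift to the posterior mean
$\tilde\mu_t(x_t,x_0)=\E[x_{t-1}\mid x_t,x_0]$. With two states only $t=1$ occurs, and
$\tilde\mu_1(x_1,x_0)=x_0$. For the linear drift $\mu_\theta(x)=\theta x$, with
$\theta\in\R^{d\times d}$, the loss is thus
\begin{equation}\label{eq:loss}
  \cL(\theta)=\E\|\tilde\mu_1(x_1,x_0)-\mu_\theta(x_1)\|^2=\E\|x_0-\theta x_1\|^2 .
\end{equation}

At inference, a mask $m\in\{0,1\}^d$ marks the missing pixels with ones. We write
$D=\operatorname{diag}(m)$, so the observed part of the image is $(I_d-D)x_0$.
RePaint$^+$ \cite[Algorithm~2]{RPCS23} starts from $u\sim\cN(0,I_d)$. Each round applies
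the \emph{aligned drift} $\mu_\theta/s$ and restores the observed pixels. One further
application of the aligned drift produces the output. The output after $r$ rounds is
therefore $\hat x_r$, where
\begin{equation}\label{eq:alg}
  \hat x_0=\tfrac1s\,\mu_\theta(u),\qquad
  \hat x_r=\tfrac1s\,\mu_\theta\bigl(D\hat x_{r-1}+(I_d-D)x_0\bigr)\quad(r\ge1).
\end{equation}

\section{Theoretical Results}

After fixing the data model (\S\ref{sec:setup}), we state the results on training
(\S\ref{sec:gen}) and on inpainting (\S\ref{sec:inp}), followed by the refinements
(\S\ref{sec:more}).

\subsection{Problem Setup}\label{sec:setup}

Images have the form $x_0=Az$, where $A\in\R^{d\times k}$, $1\le k\le d$ and
$z\sim\cN(0,I_k)$. We put $P=AA^T$. Given $\epsilon>0$, the task is to bound the number
of rounds after which $\|\hat x_r-x_0\|\le\epsilon$, when~\eqref{eq:alg} is run with
weights that minimize~\eqref{eq:loss}.

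\subsection{Main Steps of the Analysis}

We work under the two assumptions of~\cite{RPCS23}.

\begin{assumption}\label{ass:ortho}
$A^TA=I_k$.
\end{assumption}

\begin{assumption}\label{ass:mask}
The mask satisfies $\lambda_{\max}:=\|PD\|<1$.
\end{assumption}

\textbf{Assumption~\ref{ass:ortho}} makes $P$ the orthogonal projection onto the data
subspace. All that the main proof needs about the data and the noise is
\begin{equation}\label{eq:moments}
  Px_0=x_0,\qquad \E[x_0x_0^T]=P,\qquad \E[nn^T]=I_d,\qquad \E[x_0n^T]=0 .
\end{equation}

\textbf{Assumption~\ref{ass:mask}} says that the observed pixels determine the image.
Indeed, $\lambda_{\max}=\|DP\|\le1$, and $\|DPv\|=\|v\|$ holds exactly when $Pv=Dv=v$.
So the assumption fails exactly when some nonzero image in the subspace vanishes on
every observed pixel.

\subsubsection{Generative Modeling using the Reversed Step}\label{sec:gen}

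The first step identifies the trained weights. It reproves \cite[Theorem~3]{RPCS23}.

\begin{theorem}[Generative Modeling]\label{thm:gen}
Under \textbf{Assumption~\ref{ass:ortho}}, the unique minimizer of~\eqref{eq:loss} is
$\theta^*=\sqrt{1-\beta}\,P$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:gen}.
\end{proof}

\subsubsection{Image Inpainting using the Fixed Point}\label{sec:inp}

The aligned drift is now the projection $P$, which fixes the true image. This yields the
main theorem, \cite[Theorem~4]{RPCS23}.

\begin{theorem}[Image Inpainting]\label{thm:inp}
Under \textbf{Assumptions~\ref{ass:ortho}} and \textbf{\ref{ass:mask}}, run RePaint$^+$
with the minimizer $\theta^*$ of~\eqref{eq:loss}. For every image $x_0$ in the range of
$A$, every initialization $u\in\R^d$ and every $r\ge0$,
\[
  \|\hat x_r-x_0\|\le\lambda_{\max}^{\,r}\,C,
  \qquad\text{where}\quad
  C=\frac{\|\theta^*\|\,\|u-x_0\|}{\sqrt{1-\beta}}
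\]
and $0^0=1$. In particular, if $\lambda_{\max}>0$ and $0<\epsilon<C$, the error is at
most $\epsilon$ after
\[
  \left\lceil\frac{\log(C/\epsilon)}{\log(1/\lambda_{\max})}\right\rceil
\]
rounds. If $\lambda_{\max}=0$, one round gives exact recovery. If $\epsilon\ge C$, no
round is needed.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:inp}.
\end{proof}

The proof accounts for two features of RePaint$^+$ emphasized in~\cite{RPCS23}.

\medskip
\noindent\textbf{Origin of the alignment factor:} The forward step shrinks the signal by
$\sqrt{1-\beta}$. On the data subspace the reverse step has the same form, so it shrinks
the signal by the same factor. Dividing by this factor is what makes the true image a
fixed point.

\medskip
\noindent\textbf{One model for all masks:} The mask enters only through the error
recursion. The same weights therefore serve every mask that satisfies
\textbf{Assumption~\ref{ass:mask}}, and the mask affects only the speed of convergence.

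\subsubsection{Nonlinear Drifts and the Sharp Rate}\label{sec:more}

The following refinements are not needed for \textbf{Theorem~\ref{thm:inp}}. The first
reflects the linearity of Gaussian conditional means. The second is an instance of the
sharp bound for alternating projections due to Aronszajn~\cite{Aro50} and to Kayalar and
Weinert~\cite{KW88}. We prove both directly.

\begin{corollary}\label{cor:more}
In the setting of \textbf{Theorem~\ref{thm:inp}}:
\begin{enumerate}
\item[(i)] The map $x\mapsto\theta^*x$ is the unique minimizer of
  $\E\|x_0-\mu(x_1)\|^2$ among all continuous maps $\mu:\R^d\to\R^d$. Training over any
  class of continuous drifts that contains this map gives the same iterates.
\item[(ii)] For $r\ge1$ we have
  $\|\hat x_r-x_0\|\le\lambda_{\max}^{2r}\,\|u-x_0\|$, with equality for some
  $u\ne x_0$.
\end{enumerate}
\end{corollary}

\begin{proof}
See Appendix~\ref{app:more}.
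\end{proof}

\section{Conclusion}

We derived the linear convergence of RePaint$^+$ from two facts: the noising step is
reversible on the data subspace, and the true image is fixed by a resampling round.
They replace the two matrix inversions of the original proof and give its bound
unchanged. The results of~\cite{RPCS23} on approximate weights and on diffusions with
more than two states are separate statements, which we have not treated.

\appendix
\section{Technical Proofs}

\subsection{Proof of Theorem~\ref{thm:gen}}\label{app:gen}

Put $w=\sigma x_0-sPn$. By \eqref{eq:forward}, \eqref{eq:moments} and $s^2+\sigma^2=1$,
\begin{equation}\label{eq:reverse}
  x_0=sPx_1+\sigma w,\qquad \E[wx_1^T]=\sigma sP-s\sigma P=0 .
\end{equation}
Given $\theta$, let $B=sP-\theta$. Then $x_0-\theta x_1=Bx_1+\sigma w$. When we expand
its expected squared norm, the cross term vanishes by~\eqref{eq:reverse}, and
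$\E\|\sigma w\|^2=\cL(sP)$. Hence
\[
  \cL(\theta)-\cL(sP)=\E\|Bx_1\|^2=s^2\,\E\|Bx_0\|^2+\sigma^2\|B\|_F^2 ,
\]
which is positive unless $\theta=sP$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:inp}}\label{app:inp}

By \textbf{Theorem~\ref{thm:gen}}, the aligned drift in~\eqref{eq:alg} is
$\theta^*/s=P$. Subtracting $x_0=Px_0$ from both equations in~\eqref{eq:alg}, we find
that the errors $e_r=\hat x_r-x_0$ satisfy
\begin{equation}\label{eq:error}
  e_0=P(u-x_0),\qquad
  e_r=P\bigl(D\hat x_{r-1}+(I_d-D)x_0-x_0\bigr)=PD\,e_{r-1}.
\end{equation}
Hence $\|e_r\|\le\lambda_{\max}^{\,r}\|P\|\,\|u-x_0\|=\lambda_{\max}^{\,r}C$. Solving
$\lambda_{\max}^{\,r}C\le\epsilon$ for $r$ gives the stated numbers of rounds.
\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:more}}\label{app:more}

(i) The vectors $w$ and $x_1$ in~\eqref{eq:reverse} are centered, jointly Gaussian and
uncorrelated, so they are independent. Conditioning on $x_1$ gives, with values in
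$[0,\infty]$,
\[
  \E\|x_0-\mu(x_1)\|^2=\E\|sPx_1-\mu(x_1)\|^2+\sigma^2\,\E\|w\|^2 .
\]
Thus $\mu$ is a minimizer exactly when $\mu(x_1)=sPx_1$ almost surely. Since $x_1$ has
full support in $\R^d$ and $\mu$ is continuous, this means that $\mu(x)=sPx$ for every
$x$.

\medskip
\noindent(ii) By~\eqref{eq:error}, every error lies in the range of $P$. So
$e_r=(PDP)^r(u-x_0)$ for $r\ge1$. The matrix $PDP=(PD)(PD)^T$ is symmetric and positive
semidefinite, with largest eigenvalue $\lambda_{\max}^2$. This gives the bound, with
equality when $u-x_0$ is an eigenvector for that eigenvalue. \hfill$\square$

\end{document}
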